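\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\B}{\Box}
\newcommand{\D}{\Diamond}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Sfive}{\mathbf{S5}}
\newcommand{\Diff}{\mathbf{Diff}}
\newcommand{\dtimes}{\times^{\mathit{dec}}}
\newcommand{\Lang}[2]{\mathcal{L}[\mathit{#1},\mathit{#2}]}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\md}{\mathsf{md}}
\newcommand{\ub}{\mathsf{ub}}
\newcommand{\lb}{\mathsf{lb}}
\newcommand{\tp}{\mathsf{tp}}
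\newcommand{\Ex}{\mathsf{Ex}}
\newcommand{\suc}{\rightsquigarrow}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\renewcommand{\phi}{\varphi}
\newcommand{\PSpace}{\textup{\textsc{PSpace}}}
\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}}
\newcommand{\NExpTime}{\textup{\textsc{NExpTime}}}
\newcommand{\cell}[1]{\begin{tabular}{c}#1\end{tabular}}

\begin{document}
\title{The exact complexity of one-variable modal logic\\ with counting over decreasing and expanding domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hampson placed the satisfiability problem for the one-variable fragment of the first-order modal logic $\mathbf{QK}$ over decreasing domains, with bounded or unary counting quantifiers, between \ExpTime\ and \NExpTime, and asked for its exact complexity. We prove that it is \ExpTime-complete under the semantics of decreasing products, in which a modality ranges over the successors where the current object exists. If modalities range over all successors, it is \NExpTime-complete.

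For the product semantics we also show which numbers are responsible for the cost of binary coding. Over decreasing domains the problem stays in \ExpTime\ when lower bounds (`at least $c$') are binary, but one binary upper bound makes it \NExpTime-complete. Over expanding domains it stays in \PSpace\ when upper bounds are binary, but one binary lower bound makes it \NExpTime-complete. Under the same semantics, global consequence with counting, which is undecidable over constant domains, is decidable and Ackermann-complete over decreasing domains.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Few fragments of first-order modal logic are decidable. Two variables and monadic predicates already suffice for undecidability~\cite{Kripke}, and so attention has centred on the one-variable fragment and its monodic extensions~\cite{WZ,GKWZ}. Counting quantifiers make these fragments more expressive without adding variables. In a model of an election whose field of candidates shrinks over time, for instance, one may wish to say:
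\begin{itemize}
\item \emph{``At least a thousand candidates can reach the shortlist''}:\\ $\exists_{\geq 1000}x\,\D\mathsf{Shortlisted}(x)$,
\item \emph{``Every candidate can become the only winner''}:\\ $\forall x\,\D\big(\mathsf{Winner}(x)\land\exists_{\leq 1}x\,\mathsf{Winner}(x)\big)$.
\end{itemize}

Over arbitrary frames and constant domains, satisfiability for the one-variable fragment is \NExpTime-complete, both without counting~\cite{Marx} and with counting coded in binary~\cite{H16}. Hampson~\cite{H18} proved that, with binary coding, the same holds over expanding and over decreasing domains. With unary coding, or with a fixed bound on the numbers, he obtained \PSpace-completeness over expanding domains. Over decreasing domains he obtained \ExpTime-hardness and membership in \NExpTime, and singled out this gap as the main open problem of his paper.

Later work has enlarged the language. Artale, Kontchakov, Mazzullo and Wolter~\cite{AKMW} proved \NExpTime-completeness for modal description logics with non-rigid nominals, and the same authors with Hampson~\cite{AHKMW} did so for the monodic two-variable fragment with counting. Both papers concern constant and expanding domains. Decreasing domains were studied over linear orders by Hampson and Kurucz~\cite{HK15}, who showed that counting to two leads to undecidability there. To our knowledge, the gap over arbitrary frames has remained open even for the counting-free fragment.

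We close this gap. The answer depends on what happens to an object that leaves the domain. Under the \emph{strict} reading, $\D\psi(x)$ asks for a successor in which $x$ exists and satisfies $\psi$. Under the \emph{free} reading, $x$ need not exist there. The strict reading is that of~\cite{HK15}, and it is the one required by the correspondence with decreasing products in~\cite[Section~7]{H18}; the truth clause printed in~\cite[Section~2]{H18} is the free one. We settle both: the problem is \ExpTime-complete under the strict reading and \NExpTime-complete under the free one. \emph{The strict reading is intended unless we say otherwise.}

Our algorithm needs unary coding only for numbers that act as \emph{upper} bounds on cardinalities once negations have been pushed inwards. Treating upper and lower bounds separately gives the classification in Table~\ref{tab:results}, in which decreasing and expanding domains behave in opposite ways. The two new \NExpTime\ lower bounds in the table each need only one large number and modal depth one.

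\begin{table}[ht]\footnotesize
\centerline{
\begin{tabular}{|c|c||c|c|c|}
\hline
\cell{Upper\\ bounds} & \cell{Lower\\ bounds} & \cell{Constant\\ domains} & \cell{Expanding\\ domains} & \cell{Decreasing\\ domains}\\
\hline\hline
unary & unary & \cell{\NExpTime\\ \cite{Marx,H16}} & \cell{\PSpace\\ \cite{H18}} & \cell{\ExpTime\\ Theorem~\ref{thm:main}}\\
\hline
unary & binary & \cell{\NExpTime\\ \cite{Marx,H16}} & \cell{\NExpTime\\ Theorem~\ref{thm:hard}} & \cell{\ExpTime\\ Theorem~\ref{thm:main}}\\
\hline
binary & unary & \cell{\NExpTime\\ \cite{Marx,H16}} & \cell{\PSpace\\ Theorem~\ref{thm:exp}} & \cell{\NExpTime\\ Theorem~\ref{thm:hard}}\\
\hline
binary & binary & \cell{\NExpTime\\ \cite{Marx,H16}} & \cell{\NExpTime\\ \cite{H18}} & \cell{\NExpTime\\ \cite{H18}}\\
\hline
\end{tabular}}
\caption{One-variable satisfiability over arbitrary frames, under the strict reading. Each problem is complete for the class shown.}
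\label{tab:results}
\end{table}

The method also handles global assumptions, which must hold at every world. Over constant domains these make the one-variable fragment with counting undecidable (see~\cite{HK12} and~\cite[Theorems~3 and~4]{AHKMW}). We show that over decreasing domains the problem is decidable and Ackermann-complete.

\subsection{Outline of paper}

Section~\ref{sec:prelim} fixes the definitions and lists the earlier bounds that we use. Section~\ref{sec:dec} contains the \ExpTime\ algorithm. Sections~\ref{sec:exp} and~\ref{sec:hard} complete Table~\ref{tab:results} and deal with the free reading, and Section~\ref{sec:global} treats global assumptions. Section~\ref{sec:app} applies the results to products of modal logics and to modal description logics. Some open problems are collected in Section~\ref{sec:disc}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{One-variable Formulas with Counting Quantifiers}

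To keep upper and lower bounds apart, we work in negation normal form:
\[
\phi\ ::=\ P(x)\mid\neg P(x)\mid(\phi\land\phi)\mid(\phi\lor\phi)\mid\D\phi\mid\B\phi\mid\exists_{\geq c}x\,\phi\mid\forall^{c}x\,\phi .
\]
Here $P$ is a unary predicate symbol, and $\forall^c x\,\phi$ says that all but at most $c$ objects satisfy $\phi$. The number $c\geq1$ in $\exists_{\geq c}$ is a \emph{lower bound}, and the number $c\geq 0$ in $\forall^c$ is an \emph{upper bound}. Formulas that begin with one of these two quantifiers are called \emph{quantified}. Negation of compound formulas is defined by the usual dualities, with $\forall^c$ dual to $\exists_{\geq c+1}$. We write $\exists$ for $\exists_{\geq1}$, $\forall$ for $\forall^0$, and $\exists_{\leq c}x\,\phi$ for $\forall^c x\,\neg\phi$. The symbols $\top,\bot,\to,\leftrightarrow$ are abbreviations.

Let $\sub(\phi)$ be the set of subformulas of $\phi$ and $\md(\phi)$ its modal depth. Let $\ub(\phi)$ be the sum of the numbers $c$ over all formulas $\forall^c x\,\psi\in\sub(\phi)$, and let $\lb(\phi)$ be the corresponding sum for $\exists_{\geq c}$. A formula has \emph{capacity at most $\ell$} if its upper bounds are at most $\ell$ and its lower bounds at most $\ell+1$. It is \emph{counting-free} if this holds with $\ell=0$.

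We write $\Lang{un}{bin}$ for the language with upper bounds in unary and lower bounds in binary, and similarly for the other three combinations. Up to polynomial-time translations, the binary and unary languages of~\cite{H18} are $\Lang{bin}{bin}$ and $\Lang{un}{un}$, and its bounded fragments consist of the formulas of capacity at most $\ell$, for fixed $\ell$.

\subsection{Semantics}

A \emph{model} $\M=(W,R,\dd,\I)$ consists of a frame $(W,R)$, a non-empty domain $\dd(w)$ for each $w\in W$, and sets $\I(w,P)\subseteq\dd(w)$. It has \emph{decreasing}, \emph{expanding} or \emph{constant} domains if $wRv$ implies $\dd(w)\supseteq\dd(v)$, $\dd(w)\subseteq\dd(v)$ or $\dd(w)=\dd(v)$, respectively. For $a\in\dd(w)$, we put
\[
\begin{array}{lcl}
\M,w\models^a P(x)&\iff& a\in\I(w,P),\\[2pt]
\M,w\models^a \D\psi&\iff& \M,v\models^a\psi\text{ for some $v$ with $wRv$ and $a\in\dd(v)$},\\[2pt]
\M,w\models^a \exists_{\geq c}x\,\psi&\iff& \M,w\models^b\psi\text{ for at least $c$ objects $b\in\dd(w)$},
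\end{array}
\]
with the usual clauses for the Boolean connectives and the dual clauses for $\B$ and $\forall^c$. This is the \emph{strict} reading. The \emph{free} reading drops the condition $a\in\dd(v)$ from the modal clauses, and so evaluates formulas at all objects of the model; quantifiers still range over $\dd(w)$. A formula $\phi$ is \emph{satisfied} in $\M$ if $\M,w\models^a\phi$ for some $w\in W$ and $a\in\dd(w)$. The two readings satisfy the same formulas in any model with expanding or constant domains.

\begin{proposition}[\cite{Marx,H16,H18}]
\label{prop:known}
The satisfiability problem is:
\begin{enumerate}[label=\textup{(\roman*)}]
\item in \NExpTime\ for $\Lang{bin}{bin}$ over each of the three kinds of domain, under either reading, and \NExpTime-hard for counting-free formulas over constant domains;
\item \PSpace-complete for $\Lang{un}{un}$ over expanding domains;
\item \ExpTime-hard for counting-free formulas of modal depth one over decreasing domains.
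\end{enumerate}
\end{proposition}

See Theorems~3.1, 5.3 and~6.1 and Corollary~4.2 of~\cite{H18}. For varying domains, (i) is obtained by relativising quantifiers to an existence predicate; under the strict reading the modalities are relativised too, as in~\cite[Proposition~2.2]{HK15}. The proof of~(iii) in~\cite{H18} is valid under the strict reading. In one direction it builds a constant domain model. In the other, each object that it follows to a successor lies in the extension of a predicate there, and so exists there.

\section{Logics with unary upper bounds over decreasing domains}
\label{sec:dec}

In this section we prove our main result.

\begin{theorem}
\label{thm:main}
Under the strict reading, satisfiability of a formula $\phi$ over decreasing domains can be decided in deterministic time
\[
2^{O(n(m+1)^2(K+1))}\cdot|\phi|^{O(1)},
\]
where $n=|\sub(\phi)|$, $m=\md(\phi)$ and $K=\ub(\phi)$. The problem is \ExpTime-complete for $\Lang{un}{bin}$, for $\Lang{un}{un}$, and for formulas of capacity at most $\ell$, for each fixed $\ell\geq0$.
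\end{theorem}

At any world, at most $K$ objects are exceptions to the true formulas of the form $\forall^c x\,\psi$. We give these objects names and follow them individually from that world onwards. The remaining objects can be duplicated at will, because a successor need not inherit the duplicates, so for them it is enough to record a set of types. The key point is that two paths with the same history of named objects and true quantified formulas can be merged, by taking the union of these sets. There are only exponentially many histories. We thus obtain a \emph{largest} quasimodel of exponential size, which can be computed without guessing.

The setting is the method of quasimodels~\cite{WZ,GKWZ}, and the computation is an elimination procedure in the style of Pratt~\cite{Pratt}. The separation of a few special objects from those that can be copied recalls the `kings' of~\cite{GKV}. Copies of successor worlds are also used to supply witnesses in~\cite{H18,AHKMW}.

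Fix a finite set $\Sigma$ of formulas that is closed under subformulas. Let $n=|\Sigma|$, and let $K$ be the sum of the numbers $c$ over all $\forall^c x\,\psi\in\Sigma$.

\begin{definition}[Types and Quasistates]
A \emph{type} is a set $t\subseteq\Sigma$ that contains no pair $P(x),\neg P(x)$, contains both conjuncts of each of its conjunctions, and contains a disjunct of each of its disjunctions. Its \emph{profile} is the set of its quantified formulas. We write $t\suc t'$ if $\B\psi\in t$ implies $\psi\in t'$.

A \emph{quasistate} is a pair $(X,\tau)$, where $X$ is a non-empty set and $\tau$ maps $X$ to types with a common profile $p$, such that:
\begin{enumerate}[label=\textbf{(qs\arabic*)},leftmargin=4em]
\item\label{qs1} if $\exists_{\geq c}x\,\psi\in p$, then $\psi\in\tau(a)$ for at least $c$ elements $a\in X$;
\item\label{qs2} if $\forall^c x\,\psi\in p$, then $\psi\notin\tau(a)$ for at most $c$ elements $a\in X$.
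\end{enumerate}
An \emph{embedding} of $(X',\tau')$ into $(X,\tau)$ is an injection $g:X'\to X$ with $\tau(g(b))\suc\tau'(b)$ for all $b\in X'$. It \emph{witnesses} $(a,\D\psi)$ if $a=g(b)$ for some $b$ with $\psi\in\tau'(b)$. A family of quasistates is \emph{saturated} if, for each member $(X,\tau)$, each $a\in X$ and each $\D\psi\in\tau(a)$, some embedding of a member into $(X,\tau)$ witnesses $(a,\D\psi)$.
\end{definition}

\begin{lemma}
\label{lem:realise}
Let $(X,\tau)$ belong to a saturated family. There is a decreasing domain model $\M$ in which each world $w$ carries an isomorphic copy $(\dd(w),\tau_w)$ of a member of the family, some world carries $(X,\tau)$, and $\psi\in\tau_w(a)$ implies $\M,w\models^a\psi$.
\end{lemma}
\begin{proof}
We build a tree, starting from a root that carries $(X,\tau)$. Suppose that $w$ has been constructed. For each $a\in\dd(w)$ and $\D\psi\in\tau_w(a)$, choose an embedding $g$ of a member $(X',\tau')$ into $(\dd(w),\tau_w)$ that witnesses $(a,\D\psi)$. Add a child $v$ of $w$ with $\dd(v)=g(X')$ and $\tau_v=\tau'\circ g^{-1}$. Let $R$ be the child relation, and put $\I(w,P)=\{a\in\dd(w):P(x)\in\tau_w(a)\}$. The domains are decreasing.

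The last claim is proved by induction on $\psi$. Literals and Boolean connectives are covered by the definition of a type, and quantifiers by \ref{qs1} and \ref{qs2}. Every diamond has been given a witness. Finally, suppose that $\B\chi\in\tau_w(a)$ and that $v$ is a child of $w$ with $a\in\dd(v)$. Then $\tau_w(a)\suc\tau_v(a)$, so $\chi\in\tau_v(a)$. Under the strict reading, the other children are irrelevant to $a$.
\end{proof}

We next introduce finite descriptions of quasistates and of the embeddings between them.

\begin{definition}[Sketches]
A \emph{name of level $j$} is a pair $(j,i)$ with $j\in\N$ and $1\leq i\leq K$. A \emph{label of level $k$} is a pair $(p,\nu)$, where $p\subseteq\Sigma$ is a set of quantified formulas and $\nu$ is a partial function from names of level at most $k$ to types with profile $p$. A \emph{sketch of level $k$} is a triple $s=(p,\nu,A)$ consisting of such a label and a set $A$ of types with profile $p$, called its \emph{anonymous} types. The \emph{types of $s$} are the members of $\ran\nu\cup A$. We put
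\[
s^+=A\cup\{\nu(e): e\in\dom\nu\text{ has level exactly }k\}.
\]
The sketch is \emph{consistent} if:
\begin{enumerate}[label=\textbf{(sk\arabic*)},leftmargin=4em]
\item\label{sk1} it has at least one type;
\item\label{sk2} if $\exists_{\geq c}x\,\psi\in p$, then $\psi$ belongs to some $t\in A$, or to $\nu(e)$ for at least $c$ names $e\in\dom\nu$;
\item\label{sk3} if $\forall^c x\,\psi\in p$, then $\psi$ belongs to every $t\in A$, and to $\nu(e)$ for all but at most $c$ names $e\in\dom\nu$.
\end{enumerate}
A sketch $s'=(p',\nu',A')$ of level $k+1$ \emph{follows} $s$ if:
\begin{enumerate}[label=\textbf{(f\arabic*)},leftmargin=4em]
\item\label{f1} each $e\in\dom\nu'$ of level at most $k$ is in $\dom\nu$, and $\nu(e)\suc\nu'(e)$;
\item\label{f2} for each $t'\in(s')^+$ there is some $t\in A$ with $t\suc t'$.
\end{enumerate}
The \emph{demands} of $s$ are the pairs $(e,\D\psi)$ with $e\in\dom\nu$ and $\D\psi\in\nu(e)$, and the pairs $(t,\D\psi)$ with $t\in A$ and $\D\psi\in t$. We say that $s'$ \emph{serves} $(e,\D\psi)$ if $e\in\dom\nu'$ and $\psi\in\nu'(e)$. It \emph{serves} $(t,\D\psi)$ if $t\suc t'$ and $\psi\in t'$ for some $t'\in(s')^+$.
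\end{definition}

The \emph{expansion} $\widehat s$ of $s$ is the disjoint union of $\dom\nu$ and $A\times\N$, where a name $e$ has type $\nu(e)$ and a pair $(t,i)$ has type $t$. If $s$ is consistent, then $\widehat s$ is a quasistate.

\begin{lemma}
\label{lem:embed}
Let $s$ and $s'$ be consistent sketches such that $s'$ follows $s$. If $s'$ serves a demand $(e,\D\psi)$ of $s$, then some embedding of $\widehat{s'}$ into $\widehat s$ witnesses $(e,\D\psi)$. If $s'$ serves a demand $(t,\D\psi)$ of $s$, then for each $i\in\N$ some such embedding witnesses $((t,i),\D\psi)$.
\end{lemma}
\begin{proof}
Let $s=(p,\nu,A)$ have level $k$. Map each name of level at most $k$ in $\widehat{s'}$ to itself, as permitted by \ref{f1}. Every other element $b$ of $\widehat{s'}$ has a type $t'\in(s')^+$, and by \ref{f2} we may choose $t_b\in A$ with $t_b\suc t'$. There are countably many such $b$, so they can be mapped injectively with each $b$ going into $\{t_b\}\times\N$. This gives an embedding, and proves the first claim. For the second, one of these elements $b$ has a type $t'$ with $t\suc t'$ and $\psi\in t'$. Choose $t_b=t$ and map $b$ to $(t,i)$ before placing the others.
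\end{proof}

Conversely, sketches can be read off the paths of a model. We write $\tp(w,a)$ for the type $\{\psi\in\Sigma:\M,w\models^a\psi\}$.

\begin{lemma}
\label{lem:paths}
Let $\M$ be a decreasing domain model. To each $R$-path $\pi=w_0\dots w_k$ one can assign a sketch $s(\pi)$ of level $k$ so that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $s(\pi)$ is consistent, and its types are exactly the $\tp(w_k,a)$ with $a\in\dd(w_k)$;
\item $s(\pi v)$ follows $s(\pi)$ whenever $w_kRv$;
\item each demand of $s(\pi)$ is served by $s(\pi v)$ for some $v$ with $w_kRv$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Ex(w)$ be the set of those $a\in\dd(w)$ such that $\M,w\not\models^a\psi$ for some $\forall^c x\,\psi\in\Sigma$ that is true at $w$. Then $|\Ex(w)|\leq K$, so we may fix an injection $\iota_w:\Ex(w)\to\{1,\dots,K\}$.

Call $a\in\dd(w_k)$ \emph{named on $\pi$} if $a\in\Ex(w_j)$ for some $j\leq k$. Its name is $(j,\iota_{w_j}(a))$ for the least such $j$. Distinct objects receive distinct names. Let $s(\pi)=(p,\nu,A)$, where $p$ consists of the quantified formulas of $\Sigma$ true at $w_k$, the function $\nu$ maps the name of each named $a\in\dd(w_k)$ to $\tp(w_k,a)$, and $A$ consists of the types $\tp(w_k,a)$ of the unnamed $a\in\dd(w_k)$.

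(i) The description of the types is immediate and gives \ref{sk1}. If at least $c$ objects satisfy $\psi$ at $w_k$, then either one of them is unnamed or they have at least $c$ names, which gives \ref{sk2}. Condition \ref{sk3} holds because all members of $\Ex(w_k)$ are named.

For the remaining claims, note that each $a\in\dd(v)$ lies in $\dd(w_k)$, that $\tp(w_k,a)\suc\tp(v,a)$, and that one of two cases applies:
\begin{itemize}
\item[--] $a$ is named on $\pi$. Then it has the same name on $\pi v$, of level at most $k$.
\item[--] $a$ is unnamed on $\pi$. Then on $\pi v$ it is unnamed or has a name of level $k+1$. So $\tp(w_k,a)\in A$ and $\tp(v,a)\in s(\pi v)^+$.
\end{itemize}

(ii) The names of level at most $k$ in $s(\pi v)$ all come from the first case, which gives \ref{f1}. The types in $s(\pi v)^+$ all come from the second, which gives \ref{f2}.

(iii) A demand of $s(\pi)$ comes from an object $a$ with $\M,w_k\models^a\D\psi$. Choose $v$ with $w_kRv$, $a\in\dd(v)$ and $\M,v\models^a\psi$. In either case above, $s(\pi v)$ serves the demand.
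\end{proof}

For the rest of this section, let $\Sigma=\sub(\phi)$ and $m=\md(\phi)$.

\begin{definition}[Quasimodels]
An \emph{address of level $k\leq m$} is a sequence $\sigma=\lambda_0\dots\lambda_k$ in which each $\lambda_j$ is a label of level $j$. Its \emph{children} are the addresses $\sigma\lambda$. Let $T$ be a set of addresses closed under non-empty prefixes, and let $A$ assign to each $\sigma\in T$, with last label $(p,\nu)$, a set $A(\sigma)$ of types with profile $p$. Write $s_\sigma$ for the sketch $(p,\nu,A(\sigma))$. The pair $(T,A)$ is a \emph{quasimodel} if, for all $\sigma\in T$:
\begin{enumerate}[label=\textbf{(qm\arabic*)},leftmargin=4em]
\item\label{qm1} $s_\sigma$ is consistent;
\item\label{qm2} $s_{\sigma\lambda}$ follows $s_\sigma$ whenever $\sigma\lambda\in T$;
\item\label{qm3} if $\sigma$ has level less than $m$, then each demand of $s_\sigma$ is served by $s_{\sigma\lambda}$ for some $\sigma\lambda\in T$.
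\end{enumerate}
It is a quasimodel \emph{for $\phi$} if $\phi$ belongs to a type of $s_\sigma$ for some $\sigma\in T$ of level $0$.
\end{definition}

\begin{lemma}
\label{lem:qm}
The formula $\phi$ is satisfiable over decreasing domains if and only if there is a quasimodel for $\phi$.
\end{lemma}
\begin{proof}
($\Rightarrow$) Suppose that $\M,r\models^a\phi$, and consider the paths from $r$ with at most $m$ steps. The \emph{address of} such a path $\pi$ is the sequence of the labels of the sketches $s(\pi')$, where $\pi'$ runs through the non-empty prefixes of $\pi$. Let $T$ be the set of these addresses. Let $A(\sigma)$ be the union of the sets of anonymous types of $s(\pi)$, over all $\pi$ with address $\sigma$. We check the three conditions using Lemma~\ref{lem:paths}.

For \ref{qm1}, the sketch $s_\sigma$ inherits \ref{sk1} and \ref{sk2} from any one of the sketches $s(\pi)$ with address $\sigma$. It satisfies \ref{sk3} because all of them do, and all have the same label.

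For \ref{qm2}, note that if $\pi v$ has address $\sigma\lambda$, then $\pi$ has address $\sigma$. Condition \ref{f1} concerns labels only, and so is inherited. Each $t'\in s_{\sigma\lambda}^+$ lies in $s(\pi v)^+$ for some $\pi v$ with address $\sigma\lambda$. Hence $t\suc t'$ for an anonymous type $t$ of $s(\pi)$, and $t\in A(\sigma)$.

For \ref{qm3}, a demand of $s_\sigma$ is a demand of $s(\pi)$ for some $\pi$ with address $\sigma$. It is served by some $s(\pi v)$. If $\sigma\lambda$ is the address of $\pi v$, then $s_{\sigma\lambda}$ results from $s(\pi v)$ by adding anonymous types, and so also serves the demand.

Finally, $\tp(r,a)$ contains $\phi$ and is a type of the sketch at level $0$.

($\Leftarrow$) Let $(T,A)$ be a quasimodel for $\phi$, and put $\Sigma_k=\{\psi\in\Sigma:\md(\psi)\leq m-k\}$. For $\sigma\in T$ of level $k$, let $q_\sigma$ be obtained from $\widehat{s_\sigma}$ by intersecting the type of each element with $\Sigma_k$. Since $\Sigma_k$ is closed under subformulas, $q_\sigma$ is a quasistate.

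Suppose that $\D\psi$ belongs to the type of $a$ in $q_\sigma$. Then $k<m$. By \ref{qm2}, \ref{qm3} and Lemma~\ref{lem:embed}, some embedding of some $\widehat{s_{\sigma\lambda}}$ into $\widehat{s_\sigma}$ witnesses $(a,\D\psi)$. If $\D\chi$ or $\B\chi$ is in $\Sigma_k$, then $\chi\in\Sigma_{k+1}$. So the same map embeds $q_{\sigma\lambda}$ into $q_\sigma$ and still witnesses $(a,\D\psi)$. The $q_\sigma$ therefore form a saturated family. As $\phi\in\Sigma_0$, Lemma~\ref{lem:realise} yields a model satisfying $\phi$.
\end{proof}

\begin{lemma}
\label{lem:alg}
Whether there is a quasimodel for $\phi$ can be decided within the time bound of Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
Initially, let $T$ be the set of all addresses. If $\sigma$ has last label $(p,\nu)$, let $A(\sigma)$ consist of all types with profile $p$ that contain $\psi$ for every $\forall^c x\,\psi\in p$. Apply the following rules for as long as possible. In them $\sigma^-$ is the parent of $\sigma$; clauses that mention $\sigma^-$ are omitted at level $0$, and clauses about demands are omitted at level $m$.
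\begin{enumerate}[label=\textbf{(e\arabic*)},leftmargin=4em]
\item\label{e1} Delete $\sigma$ and all its extensions from $T$ if any of the following holds:
\begin{itemize}
\item[--] $s_\sigma$ violates one of \ref{sk1}--\ref{sk3};
\item[--] \ref{f1} fails between $s_{\sigma^-}$ and $s_\sigma$;
\item[--] a name in $s_\sigma$ of the same level as $\sigma$ has a type $t'$ such that no $t\in A(\sigma^-)$ satisfies $t\suc t'$;
\item[--] a demand $(e,\D\psi)$ of a name $e$ in $s_\sigma$ is served by no $s_{\sigma\lambda}$ with $\sigma\lambda\in T$.
\end{itemize}
\item\label{e2} Delete $t'$ from $A(\sigma)$ if no $t\in A(\sigma^-)$ satisfies $t\suc t'$, or if a demand $(t',\D\psi)$ is served by no $s_{\sigma\lambda}$ with $\sigma\lambda\in T$.
\end{enumerate}
When no rule applies, $(T,A)$ is a quasimodel, possibly empty.

Let $(T^\circ,A^\circ)$ be any quasimodel. We claim that, at all times, $T^\circ\subseteq T$ and $A^\circ(\sigma)\subseteq A(\sigma)$ for all $\sigma\in T^\circ$. This holds initially by \ref{sk3}. Suppose that it holds before a deletion, and let $\sigma\in T^\circ$. The current sketch $s_\sigma$ satisfies \ref{sk1} and \ref{sk2}, as these are preserved when anonymous types are added. It satisfies \ref{sk3}, as the part about names depends only on the label and the part about anonymous types was secured at the start. Condition \ref{f1} also depends only on labels. Every other test looks for an anonymous type of the parent or for a serving child, and those provided by $(T^\circ,A^\circ)$ are still present. So \ref{e1} does not apply to $\sigma$, and \ref{e2} applies to no member of $A^\circ(\sigma)$. Nor is $\sigma$ deleted as an extension of another address, since $T^\circ$ is closed under prefixes. This proves the claim. It follows that there is a quasimodel for $\phi$ if and only if the final pair $(T,A)$ is one.

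There are at most $\Lambda=2^n(2^n+1)^{(m+1)K}$ labels of each level $k\leq m$. Hence there are at most
\[
(m+1)\Lambda^{m+1}(2^n+1)=2^{O(n(m+1)^2(K+1))}
\]
addresses and pairs of an address and a type. Each step deletes at least one of these, and takes time polynomial in their number and in $|\phi|$. Lower bounds are used only in the comparisons in \ref{sk2}, so their coding does not matter.
\end{proof}

Lemmas~\ref{lem:qm} and~\ref{lem:alg} give the time bound of Theorem~\ref{thm:main}. In each of the languages listed there, $K$ is at most linear in $|\phi|$, so the problem is in \ExpTime. Proposition~\ref{prop:known}(iii) gives hardness, and the proof of the theorem is complete. Note that the algorithm works only with the set $\sub(\phi)$. The bound therefore also holds if $\phi$ is presented with repeated subformulas shared.

\section{Logics with binary upper bounds over expanding domains}
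\label{sec:exp}

Over expanding domains it is the upper bounds that may be coded in binary at no cost. This follows from a one-sided version of the small domain argument of~\cite[Lemma~5.1]{H18}.

\begin{theorem}
\label{thm:exp}
Satisfiability for $\Lang{bin}{un}$ over expanding domains is \PSpace-complete.
\end{theorem}
\begin{proof}
Let $m=\md(\phi)$ and $L=1+(m+1)\lb(\phi)$. Suppose that $\M,r\models^{a_0}\phi$, where $\M$ has expanding domains. By unravelling, we may assume that the frame is a tree of depth at most $m$ with root $r$. For each world $w$ and each $\exists_{\geq c}x\,\psi\in\sub(\phi)$ true at $w$, select $c$ objects that satisfy $\psi$ at $w$. Let $\dd'(w)$ consist of $a_0$ and the objects selected at $w$ or at its ancestors. Then $\dd'(w)\subseteq\dd(w)$ and $|\dd'(w)|\leq L$, and restricting $\M$ to these domains gives an expanding domain model $\M'$.

By induction on $\psi\in\sub(\phi)$, if $a\in\dd'(w)$ and $\M,w\models^a\psi$, then $\M',w\models^a\psi$. Indeed, for $\exists_{\geq c}$ the selected objects are still present. For $\forall^c$, every exception in $\M'$ is an exception in $\M$. For the modalities, $a$ exists at every successor of $w$ in both models. The other cases are immediate.

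Let $\phi'$ result from $\phi$ by replacing each $\forall^c$ with $\forall^{\min(c,L)}$. Then $\phi'$ implies $\phi$, since all connectives of the normal form are monotone. The two are equivalent in models whose domains have at most $L$ elements. Hence they are equisatisfiable over expanding domains. As $L$ is polynomial in $|\phi|$, we can write $\phi'$ in $\Lang{un}{un}$ in polynomial time. Both bounds now follow from Proposition~\ref{prop:known}(ii).
\end{proof}

\section{Logics with a single binary quantifier, and the free reading}
\label{sec:hard}

The \NExpTime\ lower bounds of~\cite[Theorem~4.3]{H18} fix the size of every domain, using large upper and lower bounds together. We show that one large number, used at the root, is enough. Like Marx~\cite{Marx}, we reduce from an exponential tiling problem.

\begin{theorem}
\label{thm:hard}
Satisfiability is \NExpTime-complete in each of the following cases, even at modal depth one, where $N$ is coded in binary:
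\begin{enumerate}[label=\textup{(\roman*)}]
\item over decreasing domains under the strict reading, for formulas $\psi\land\exists_{\leq N}x\,\top$ with $\psi$ counting-free;
\item over expanding domains, for formulas $\psi\land\exists_{\geq N}x\,\top$ with $\psi$ of capacity at most one;
\item over decreasing domains under the free reading, for counting-free formulas.
\end{enumerate}
\end{theorem}
\begin{proof}
Membership is given by Proposition~\ref{prop:known}(i). For hardness we use the following \NExpTime-hard problem~\cite[Section~6.1]{BGG}. Given a finite set $\Delta$ of tiles, relations $H,V\subseteq\Delta^2$ and a word $d_0\dots d_{k-1}$ over $\Delta$, is there a map $f:(\mathbb{Z}/2^k\mathbb{Z})^2\to\Delta$ such that $f(i,0)=d_i$ for $i<k$ and, for all $i,j$,
\[
(f(i,j),f(i+1,j))\in H\qquad\text{and}\qquad(f(i,j),f(i,j+1))\in V\,?
\]
Let $N=4^k$ be the number of cells of this torus.

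Let $\mathcal Z$ consist of predicate symbols $B_1,\dots,B_{2k}$ and $T_d$, for $d\in\Delta$. At each world, the $B_i$ assign to every object a cell, in binary, and the $T_d$ assign to it a set of tiles. For each $Z\in\mathcal Z$ take a fresh symbol $Z'$, and let $Z^*$ be the sentence $\exists x\,Z'(x)$. The truth values of the $Z^*$ likewise determine a cell and a set of tiles, which we say the world \emph{displays}. Put
\begin{gather*}
\mathsf{copy}:=\bigwedge_{Z\in\mathcal Z}(Z(x)\leftrightarrow Z^*),\\
\mathsf{hor}:=\bigvee_{(d,d')\in H}(T_d^*\land T_{d'}(x)),\qquad
\mathsf{ver}:=\bigvee_{(d,d')\in V}(T_d^*\land T_{d'}(x)).
\end{gather*}
Let $\mathsf{same}$, $\mathsf{right}$ and $\mathsf{up}$ say that the cell of $x$ is, respectively, the displayed cell, its right neighbour and its upper neighbour. These are Boolean combinations of the $B_i(x)$ and $B_i^*$, of size polynomial in $k$.

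Let $\theta$ be the counting-free sentence saying that every object has exactly one tile, that every object with cell $(i,0)$ for $i<k$ has the tile $d_i$, and that
\[
\forall x\bigwedge_{Z\in\mathcal Z}\big((Z(x)\to\B Z(x))\land(\neg Z(x)\to\B\neg Z(x))\big).
\]
Define
\begin{align*}
\eta&:=\forall x\,\D\big(\mathsf{copy}\land\exists x(\mathsf{right}\land\mathsf{hor})\land\exists x(\mathsf{up}\land\mathsf{ver})\big),\\
\eta'&:=\forall x\,\D\big(\mathsf{copy}\land\exists_{\leq1}x\,\mathsf{same}\land\forall x((\mathsf{right}\to\mathsf{hor})\land(\mathsf{up}\to\mathsf{ver}))\big),
\end{align*}
and take, for the three cases of the theorem,
\begin{align*}
\phi_1&:=\theta\land\eta\land\exists_{\leq N}x\,\top,\\
\phi_2&:=\theta\land\eta'\land\exists_{\geq N}x\,\top,\\
\phi_3&:=\theta\land\eta\land\forall x\,\B(\mathsf{same}\to\mathsf{copy}).
\end{align*}

Suppose that $f$ is a tiling. Take the set of cells as a constant domain, and give each object $z$ the cell $z$ and the tile $f(z)$ at every world. Let the root have one successor for each cell $z$, displaying $z$ and $f(z)$. All three formulas are true at the root, under either reading.

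Conversely, suppose that one of the formulas is true at a world $r$ of a model of the corresponding kind. Each $a\in\dd(r)$ has a cell and a single tile at $r$. By $\theta$, it keeps them at every successor in which it exists and, under the free reading, at every successor. So the witness $v_a$ that $\eta$ or $\eta'$ provides for $a$ displays the cell and tile of $a$.
\begin{itemize}
\item[--] \emph{Case $\phi_1$.} Since $\dd(v_a)\subseteq\dd(r)$, some object of $\dd(r)$ occupies the cell to the right of that of $a$ and has a matching tile, and similarly for the cell above. As $\dd(r)\neq\emptyset$, all $N$ cells are occupied. As $|\dd(r)|\leq N$, each has exactly one occupant. The tiles of the occupants form a tiling.
\item[--] \emph{Case $\phi_2$.} Since $\dd(r)\subseteq\dd(v_a)$, no other object of $\dd(r)$ shares the cell of $a$. As $|\dd(r)|\geq N$, each cell has exactly one occupant in $\dd(r)$. The occupants of the cells to the right of and above that of $a$ exist at $v_a$, so their tiles match that of $a$. Again we have a tiling.
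\item[--] \emph{Case $\phi_3$.} As in the first case, all cells are occupied, and every object of $\dd(r)$ has a matching right and upper neighbour in $\dd(r)$. If $b\in\dd(r)$ has the same cell as $a$, then $b$ satisfies $\mathsf{same}$ at $v_a$. Under the free reading it therefore satisfies $\mathsf{copy}$ there, and so has the same tile as $a$. Thus the tile of an object depends only on its cell, and we obtain a tiling.\qedhere
\end{itemize}
\end{proof}

This completes Table~\ref{tab:results}. It also answers Questions~6.2 and~6.3 of~\cite{H18}, which ask whether, over decreasing domains, the bounded fragments are easier than the binary language, and whether capacity zero is easier than capacity one.

\begin{corollary}
Over decreasing domains, satisfiability has the same complexity for $\Lang{un}{un}$ and for every fragment of fixed capacity. It is \ExpTime-complete under the strict reading and \NExpTime-complete under the free reading. For $\Lang{bin}{bin}$ it is \NExpTime-complete under both.
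\end{corollary}

\section{Logics with global assumptions over decreasing domains}
\label{sec:global}

The \emph{global satisfiability problem} asks, given $\phi$ and $\gamma$, whether $\phi$ is satisfied in a model $\M$ with $\M,w\models^a\gamma$ for all $w\in W$ and $a\in\dd(w)$. Frames and domains may be infinite. The answer is negative precisely when $\neg\phi$ is a \emph{global consequence} of $\gamma$.

Let $\mathrm{Ack}$ be the Ackermann function. The Ackermann complexity class consists of the problems decidable in time $\mathrm{Ack}(h(\cdot))$ of the input size, for some primitive recursive $h$, and completeness is taken under primitive recursive reductions~\cite{Schmitz}.

\begin{theorem}
\label{thm:global}
Over decreasing domains, under the strict reading, global satisfiability and global consequence for $\Lang{bin}{bin}$ are decidable and Ackermann-complete. Hardness holds already for formulas of capacity at most one.
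\end{theorem}

The depth of a model is no longer bounded, but a sketch of level $k$ still has at most $(k+1)K$ names. We use this to cut every branch at a computable depth, much as in the finite reachability tree of a well-structured system~\cite{FS}. We rely on the following two results.

\begin{enumerate}[label=\textbf{(\Alph*)},leftmargin=3em]
\item\label{dickson} \cite{FFSS,Schmitz} There is a primitive recursive $h$ with the following property. If $u_0,\dots,u_L\in\N^d$, all entries of $u_k$ are at most $(k+1)c$, and $L\geq\mathrm{Ack}(h(c+d))$, then $u_i\leq u_j$ componentwise for some $i<j$.
\item\label{lossy} \cite{Schnoebelen} Consider counter machines with transitions $(q,\mathit{op},q')$, where $\mathit{op}$ increments a counter, decrements a positive counter, or tests a counter for zero. A \emph{lossy step} performs a transition and then may lower any of the counters. It is Ackermann-hard to decide whether a given machine has an infinite lossy run from its initial state $q_0$ with all counters zero.
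\end{enumerate}
The termination problem of~\cite{Schnoebelen} allows any initial configuration, and losses before a transition as well as after it. The form \ref{lossy} is obtained by prefixing increments and merging consecutive losses.

Let $\Sigma=\sub(\phi)\cup\sub(\gamma)$, with $n$ and $K$ as in Section~\ref{sec:dec}. For sketches $s=(p,\nu,A)$ and $s'=(p',\nu',A')$, write $s\sqsubseteq s'$ if $A=A'$, $\ran\nu=\ran\nu'$, and $|\nu^{-1}(t)|\leq|(\nu')^{-1}(t)|$ for every type $t$.

\begin{definition}[Certificates]
A \emph{certificate} for $(\phi,\gamma)$ is a finite tree in which each node of depth $k$ carries a consistent sketch of level $k$, such that:
\begin{enumerate}[label=\textbf{(ct\arabic*)},leftmargin=4em]
\item every type of every sketch contains $\gamma$, and some type of the sketch at the root contains $\phi$;
\item the sketch of each child follows that of its parent;
\item each node is either \emph{complete}, meaning that each demand of its sketch is served by the sketch of a child, or is a leaf whose sketch $s'$ satisfies $s\sqsubseteq s'$ for the sketch $s$ of some complete ancestor.
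\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:cert}
If $(\phi,\gamma)$ has a certificate, then it is globally satisfiable over decreasing domains. Conversely, if it is globally satisfiable over decreasing domains, then it has a certificate of depth at most $L=\mathrm{Ack}(h(K+1+2^{n+2}))$ in which each node has at most $n((L+1)K+2^n)$ children.
\end{lemma}
\begin{proof}
Given a certificate, we show that the expansions of its sketches form a saturated family. At complete nodes the required embeddings are provided by Lemma~\ref{lem:embed}. Let $s'$ be the sketch of any other node, let $s\sqsubseteq s'$ be the sketch of a complete ancestor, and suppose that $\D\psi$ belongs to the type of an element $a$ of $\widehat{s'}$.

There is a type-preserving injection $f$ from $\widehat s$ to $\widehat{s'}$ whose range contains $a$. Indeed, take the identity on $A\times\N$, and inject each $\nu^{-1}(t)$ into $(\nu')^{-1}(t)$. If $a$ is a name of type $t$, then $\nu^{-1}(t)\neq\emptyset$, so we can arrange that $a$ is a value. Now let $g$ be an embedding of a member of the family into $\widehat s$ that witnesses $(f^{-1}(a),\D\psi)$. Then $f\circ g$ is an embedding into $\widehat{s'}$ that witnesses $(a,\D\psi)$. So the family is saturated, and Lemma~\ref{lem:realise} gives a model that satisfies $\phi$ and in which $\gamma$ holds everywhere.

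Conversely, let $\M$ be such a model, with $\phi$ satisfied at $r$. We build a tree of paths $\pi$ from $r$, where $\pi$ carries the sketch $s(\pi)$ of Lemma~\ref{lem:paths}. If $s(\pi')\sqsubseteq s(\pi)$ for a proper prefix $\pi'$, make $\pi$ a leaf. Otherwise make $\pi$ complete, by adding one serving child $\pi v$ for each demand. A sketch of level $k$ has at most $n((k+1)K+2^n)$ demands. It remains to bound the depth.

Encode a sketch $(p,\nu,A)$ by a vector with four entries for each $t\subseteq\Sigma$: the number $|\nu^{-1}(t)|$, and the truth values ($0$ or $1$) of $\nu^{-1}(t)=\emptyset$, of $t\in A$ and of $t\notin A$. Then $s\sqsubseteq s'$ if and only if the vector of $s$ is componentwise at most that of $s'$. The dimension is $2^{n+2}$, and the entries at level $k$ are at most $(k+1)(K+1)$. By \ref{dickson}, every branch ends at depth at most $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
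The certificates allowed by Lemma~\ref{lem:cert} can be searched exhaustively in time elementary in $L$, $K$ and the size of the input. This gives the upper bound.

For the lower bound we reduce from \ref{lossy}. As in~\cite{HK12,HK15}, the value of counter $j$ is represented by the size of the extension of a predicate $C_j$. Take a further predicate $U$, and a predicate $S_\delta$ for each transition $\delta$. Put
\begin{align*}
\mathsf{at}_q&:=\textstyle\bigvee\{\forall x\,S_\delta(x):\delta\text{ leaves the state }q\},\\
\mathsf{keep}_j&:=\forall x(\neg C_j(x)\to\B\neg C_j(x)),\\
\mathsf{eff}(\mathit{inc}_i)&:=\forall x\big((\neg C_i(x)\land\neg U(x))\to\B\neg C_i(x)\big),\\
\mathsf{eff}(\mathit{dec}_i)&:=\mathsf{keep}_i\land\exists x(C_i(x)\land\B\neg C_i(x)),\\
\mathsf{eff}(\mathit{zero}_i)&:=\mathsf{keep}_i\land\forall x\,\neg C_i(x).
\end{align*}
Let $\phi:=\mathsf{at}_{q_0}\land\bigwedge_j\forall x\,\neg C_j(x)$. Let $\gamma$ be the conjunction of $\exists_{\leq1}x\,U(x)$ and, for each transition $\delta=(q,\mathit{op},q')$ acting on counter $i$, the formula
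\[
\forall x\,S_\delta(x)\ \to\ \Big(\mathsf{eff}(\mathit{op})\land\bigwedge_{j\neq i}\mathsf{keep}_j\land\exists x\,\D\,\mathsf{at}_{q'}\Big).
\]

Suppose that $\gamma$ holds throughout a decreasing domain model, and that $w$ is a world where $\mathsf{at}_q$ is true and all $\I(w,C_j)$ are finite. Then there are a transition $(q,\mathit{op},q')$, acting on some counter $i$, and a successor $v$ of $w$ satisfying $\mathsf{at}_{q'}$, as provided by $\gamma$. Since $\dd(v)\subseteq\dd(w)$, we have $\I(v,C_j)\subseteq\I(w,C_j)$ for $j\neq i$, and:
\begin{itemize}
\item[--] if $\mathit{op}=\mathit{inc}_i$, then $\I(v,C_i)\subseteq\I(w,C_i)\cup\I(w,U)$, where $|\I(w,U)|\leq1$;
\item[--] if $\mathit{op}=\mathit{dec}_i$, then $\I(v,C_i)\subsetneq\I(w,C_i)$;
\item[--] if $\mathit{op}=\mathit{zero}_i$, then $\I(v,C_i)=\I(w,C_i)=\emptyset$.
\end{itemize}
So the extensions at $v$ are finite, and their sizes result from those at $w$ by a lossy step. Starting from a world that satisfies $\phi$, we obtain an infinite lossy run.

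Conversely, given an infinite lossy run, take the frame $\N$ with the successor relation and the constant domain $\N$. At world $k$, let $S_\delta$ hold of all objects if $\delta$ is the transition taken from the $k$th configuration, and of none otherwise. By induction on $k$, choose finite sets $\I(k,C_j)$ whose sizes are the counter values of that configuration and which obey the inclusions above, together with a singleton $\I(k,U)$ disjoint from all of them. The definition of a lossy step makes this possible. Then $\gamma$ holds everywhere and $\phi$ holds at $0$.

The class is closed under complement, so the result for global consequence follows.
\end{proof}

The strict reading cannot be dropped here. Under the free reading, adding the global assumption $\forall x\,\B E(x)$, for a fresh $E$, forces the domains to be constant, because $\I(v,E)\subseteq\dd(v)$. The problem is then undecidable.

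\section{Applications to two-dimensional modal logics and description logics}
\label{sec:app}

For $\mathbf L\in\{\Sfive,\Diff\}$, the logic $\K\dtimes\mathbf L$ is determined by the subframes $G$ of products of a frame $(W_h,R_h)$ with a frame $(W_v,R_v)$ for $\mathbf L$ such that $uR_hu'$ and $(u',a)\in G$ imply $(u,a)\in G$. Here $\Diff$ is the logic of the frames $(W_v,\neq)$. Both satisfiability problems were placed between \ExpTime\ and \NExpTime\ in~\cite[Corollary~7.3]{H18}.

\begin{corollary}
The satisfiability problems for $\K\dtimes\Sfive$ and $\K\dtimes\Diff$ are \ExpTime-complete. Global consequence over the frames defining $\K\dtimes\Diff$ is Ackermann-complete.
\end{corollary}
\begin{proof}
We may assume that the vertical frame is connected. For $\Sfive$ its relation is then universal. For $\Diff$ it relates any two distinct points, and replacing each reflexive point by two irreflexive copies turns it into $\neq$ without affecting truth. After discarding those $u\in W_h$ that occur in no pair of $G$, the models are exactly our decreasing domain models, with $\dd(u)=\{a:(u,a)\in G\}$.

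As in~\cite[Section~2]{HK15}, the horizontal diamond is our strict $\D$, and the vertical diamond applied to $\psi$ is $\exists x\,\psi$ for $\Sfive$ and $(\neg\psi\land\exists x\,\psi)\lor\exists_{\geq2}x\,\psi$ for $\Diff$. The translation of a formula has linearly many distinct subformulas and capacity at most one. So Theorem~\ref{thm:main}, with subformulas shared, gives membership in \ExpTime. Hardness is shown in~\cite{H18}.

Quantifiers of capacity at most one are in turn definable from the difference modality, so the last claim follows from Theorem~\ref{thm:global}.
\end{proof}

The algorithms for decreasing domains are not confined to one variable. Add binary predicate symbols $S$, interpreted by arbitrary relations $\I(w,S)\subseteq\dd(w)^2$. A \emph{role} $\rho$ is such a symbol or its converse, and $\rho^-$ is the converse of $\rho$. Extend the grammar by
\[
\langle\rho\rangle\psi:=\exists y(\rho(x,y)\land\psi(y))\qquad\text{and}\qquad[\rho]\psi:=\forall y(\rho(x,y)\to\psi(y)).
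\]
This is the description logic $\mathcal{ALCI}$ with non-rigid roles, modal operators on concepts, and cardinality restrictions on concepts. It expresses the universal role and non-rigid nominals. With these two features, satisfiability is \NExpTime-hard over both constant and expanding domains~\cite[Theorem~11]{AKMW}.

\begin{theorem}
\label{thm:dl}
Theorems~\ref{thm:main} and~\ref{thm:global} hold for the language with roles. In particular, over decreasing domains and under the strict reading, its satisfiability problem with unary upper bounds is \ExpTime-complete.
\end{theorem}
\begin{proof}
Only the upper bounds need proof. The new operators do not count towards modal depth, and formulas beginning with them are not part of profiles. Write $t\to_\rho t'$ if $[\rho]\chi\in t$ implies $\chi\in t'$, and $[\rho^-]\chi\in t'$ implies $\chi\in t$. Thus $t\to_\rho t'$ if and only if $t'\to_{\rho^-}t$. A type $t$ is \emph{supported} in a set $Y$ of types if, for each $\langle\rho\rangle\psi\in t$, there is $t'\in Y$ with $t\to_\rho t'$ and $\psi\in t'$. Call $Y$ \emph{closed} if all its members are supported in $Y$. Add to the definitions of a quasistate and of a consistent sketch the requirement that its set of types be closed. The proofs change as follows.
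\begin{itemize}
\item[--] In Lemma~\ref{lem:realise}, put $\I(w,S)=\{(a,b):\tau_w(a)\to_S\tau_w(b)\}$. The induction step for $[\rho]$ holds by the definition of $\to_\rho$, and that for $\langle\rho\rangle$ by closedness.
\item[--] In Lemma~\ref{lem:paths}, the types of $s(\pi)$ are exactly those realised at the last world of $\pi$, and these form a closed set.
\item[--] In Lemma~\ref{lem:qm}, the set of types of a merged sketch is a union of closed sets, and hence closed. Intersecting all types with $\Sigma_k$ preserves closedness, since $\Sigma_k$ is closed under subformulas.
\item[--] In Lemma~\ref{lem:alg}, rule \ref{e1} also deletes $\sigma$ if the type of some name is not supported among the types of $s_\sigma$, and rule \ref{e2} also deletes an anonymous type that is not so supported. Support is preserved when types are added, so these deletions again spare every quasimodel.
\end{itemize}
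Lemmas~\ref{lem:embed} and~\ref{lem:cert} and all the size estimates are unchanged.
\end{proof}

\section{Discussion}
\label{sec:disc}

It was suggested in~\cite{H18} that an \ExpTime\ algorithm might exist because different branches of a decreasing domain model need not share objects. Lemmas~\ref{lem:qm} and~\ref{lem:alg} bear this out. Once the named objects and true quantified formulas along a branch are fixed, two admissible choices of anonymous types, or of successors, never exclude one another. Theorem~\ref{thm:hard} shows two ways to restore such conflicts: limit the size of the root domain by a large number, or make every object answer to every successor.

Our methods leave some neighbouring problems untouched. The lower bound of Theorem~\ref{thm:global} uses an unbounded number of counters, and hence of predicate symbols. The proof of Theorem~\ref{thm:dl} duplicates anonymous objects freely, which is not possible when number restrictions on roles are combined with converse roles and nominals.

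\begin{question}
How does the complexity of global satisfiability over decreasing domains depend on the number of predicate symbols and on the modal depth?
\end{question}

\begin{question}
Which description logics with an \ExpTime\ satisfiability problem stay in \ExpTime\ when modal operators over decreasing domains are added?
\end{question}

\end{document}
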